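# On Existence of Global Separable Lyapunov Functions and Decentralized Controllers for Contracting Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable certificates make analysis and control of large networks tractable, but a contracting monotone system need not have a separable contraction metric. We prove that it does have a global sum-separable Lyapunov function about each trajectory, certifying any rate below the contraction rate. The system may be time-varying, provided its first two derivatives are bounded on tubes around the trajectory. We then consider a control-affine plant which some centralized state feedback makes monotone and contracting. Under similar regularity conditions, the worst-case transients about a given trajectory can be matched, to arbitrary accuracy, by a time-varying feedback in which each actuator measures only its own nodes. We also give a separable converse theorem for input-to-state stability of monotone systems with additive disturbances. Finally, for $n$ nodes with fixed rate, overshoot and Jacobian bound, the growth exponent that a sum-separable function needs in the worst case is of order $\log n$.

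## 1. Introduction

Traffic networks, epidemic models and biochemical circuits can have so many states that a general function of the state can be neither stored nor searched over. For such systems one looks for Lyapunov functions that are *sum-separable*, $V=\sum_iV_i(x_i)$, or *max-separable*, $V=\max_iV_i(x_i)$, and for controllers that use only local measurements.

For linear positive systems, stability implies that both kinds of function exist. This underlies scalable control design (Tanaka and Langbort, 2011; Rantzer, 2015). Khong and Rantzer (2016) extended the existence of diagonal quadratic functions to the time-varying case.

Less is known for nonlinear monotone systems. Dirr et al. (2015) constructed max-separable functions for time-invariant systems on compact sets; see also Feyzmahdavian et al. (2018). They also showed that, on unbounded domains, global asymptotic stability guarantees neither kind.

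Contraction (Lohmiller and Slotine, 1998) is a natural candidate for the missing hypothesis. A *separable* contraction metric yields global separable Lyapunov functions (Coogan, 2019) and distributed tracking controllers (Shiromoto et al., 2019). This led Manchester and Slotine (2017) to ask when a contracting monotone system has such a metric. They found one for linearly coupled networks with a state-independent metric, and for general systems in a neighbourhood of a bounded solution. Kawano et al. (2020) obtained converse results with diagonal metrics whose weights may depend on the whole state.

In this paper we show that the certificates and controllers which motivated that question exist even when a separable metric does not. Under the regularity conditions of Sections 2 and 4 we prove the following.

* About any solution, a contracting monotone system becomes a consensus protocol with leakage after a global change of coordinates at each node (Theorem 1).
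* It has a global sum-separable Lyapunov function which is quadratic near that solution and loses arbitrarily little of the rate (Theorem 2). No global Lipschitz condition is needed.
* A centralized state feedback with a monotone contracting closed loop can be replaced, for a given target solution, by a decentralized one with almost the same worst-case transients (Theorem 3).

Section 6 treats non-exponential convergence and shows that global quadratic bounds, which hold in the linear theory, can be impossible.

Several ingredients are known. Inverting the components of an increasing path is the device of Dashkovskiy et al. (2010) and Dirr et al. (2015). Replacing a maximum by a sum of high powers, and feeding back its gradient, appears for linear systems in Blanchini and Miani (1999). Our information pattern is the network-decentralized one of Blanchini et al. (2015). The main new step is a restarting construction, which produces a moving path whose regularity is uniform in time and which follows the true worst-case response.

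## 2. Notation and Preliminaries

We write $|x|=\max_i|x_i|$ and use the induced norm for matrices. Vector inequalities are componentwise, $[x,y]$ is the box with corners $x\le y$, $\mathbf 1$ is the vector of ones, and a prime on a vector or matrix denotes transposition. A matrix is *Metzler* if its off-diagonal entries are non-negative. A *bounding function* is a non-decreasing map from $\mathbb R^+=[0,\infty)$ to $[1,\infty)$. Bounding functions never depend on time.

We consider forward complete systems
$$\dot x=f(x,t),\qquad x\in\mathbb R^n,\quad t\ge0, \tag{1}$$
where $f$ and its first two derivatives in $x$ are continuous. The system is *monotone* if $\partial f/\partial x$ is everywhere Metzler. It then obeys the comparison principle: if $\dot x\le f(x,t)$, $\dot y\ge f(y,t)$ and $x(t_0)\le y(t_0)$, then $x(t)\le y(t)$ for $t\ge t_0$ (Smith, 1995).

The system is *contracting with rate* $\lambda>0$ if, for some $C$, the transition matrix of its linearization along every solution satisfies $|\Phi(t,t_0)|\le Ce^{-\lambda(t-t_0)}$. Any uniformly bounded contraction metric gives such an estimate.

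Fix a solution $x^\star$. The error $z=x-x^\star$ satisfies
$$\dot z=g(z,t):=f(x^\star+z,t)-f(x^\star,t). \tag{2}$$
We denote the flow of (2) by $\phi(t,t_0,z)$. A *tube* is a set $\{(x,t):|x-x^\star(t)|\le R,\ t\ge 0\}$.

**Assumption 1.** System (1) is monotone, and the first two $x$-derivatives of $f$ are bounded on every tube.

The boundedness is automatic if $x^\star$ is bounded and $f$ is time-invariant or periodic. We fix a continuous bounding function $L$ with $|\partial g/\partial z|\le L(|z|)$.

**Assumption 2.** There are $C\ge1$, $\lambda>0$ and $\gamma\ge0$ such that, for all $z$ and $t\ge t_0\ge0$,
$$|\phi(t,t_0,z)|\le Ce^{-\lambda(t-t_0)}|z|,\qquad |\partial_z\phi(t,t_0,z)|\le Ce^{\gamma(t-t_0)}.$$

Every solution of a contracting system satisfies Assumption 2. So does any uniformly globally exponentially stable solution when $L$ is constant, and in that case we take $\gamma=L$.

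If $\dot z=g(z,t)+w(t)$, then differentiating $\tau\mapsto\phi(t,\tau,z(\tau))$ gives the variation-of-constants estimate
$$|z(t)-\phi(t,t_0,z(t_0))|\le Ce^{\gamma(t-t_0)}\int_{t_0}^t|w(\tau)|\,d\tau. \tag{3}$$

We use the theorem of Khong and Rantzer (2016) in the following form. A proof is included because the formula is needed in Section 6.2.

**Lemma 1.** Let $A(t)$ be continuous, bounded and Metzler, with transition matrix satisfying $|\Phi(t,t_0)|\le Ce^{-\lambda(t-t_0)}$. For $0<\mu<\lambda$ there are $\nu>0$ and a diagonal $C^1$ matrix $M(t)$, with diagonal entries between two positive constants, such that
$$S:=\dot M+MA+A'M+2\mu M\preceq-\nu I .$$

*Proof.* Let $\dot v=(A+\mu I)v+\mathbf 1$ with $v(0)=\mathbf 1$, and let
$$q(t)=\int_t^{t+T}e^{\mu(\tau-t)}\Phi(\tau,t)'\mathbf 1\,d\tau .$$
The entries of $v$ and $q$ lie between positive constants. For large $T$ we have $\dot q+(A+\mu I)'q\le0$. With $M=\operatorname{diag}(q_i/v_i)$ this gives $Sv\le-M\mathbf 1\le-\nu v$ for some $\nu>0$. Since $S$ is symmetric and Metzler, the claim follows from the Perron–Frobenius theorem. ∎

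## 3. Problem Statement

A contraction metric is separable if it has the form $\sum_im_i(x_i,t)\delta_i^2$ or $\max_im_i(x_i,t)\delta_i^2$, with weights between two positive constants. Contraction and monotonicity do not guarantee one.

**Example.** Let $h$ be smooth and supported in $[1,2]$, with $0\le h\le\frac12$ and $h'(\xi)>1$ at some point $\xi$. Consider the monotone system
$$\dot x_1=-x_1+h(x_1)+x_2,\qquad \dot x_2=-x_2 .$$
For $x_1\in[1,2]$ we have $\dot x_1\ge1$ while $x_2\ge3$, and $\dot x_1\le-\frac14$ while $x_2\le\frac14$. Every solution therefore spends at most $5+\log12$ units of time with $x_1\in[1,2]$. Hence $\int|h'(x_1)|\,dt$ is uniformly bounded, and the system is contracting with every rate below one.

At $x=(\xi,\xi-h(\xi))$ we have $\dot x_1=0$. With $\delta=(1,0)'$, a separable metric would have to satisfy
$$\partial_tm_1(\xi,t)\le-2(h'(\xi)-1)\,m_1(\xi,t)$$
for all $t$. This contradicts the lower bound on $m_1$.

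A metric compares all pairs of solutions through the same local weights. In tracking, one of the two solutions is known in advance, and only the dependence on the measured state has to be separable. This suggests the following question.

**Problem.** Given a contracting monotone system and a solution $x^\star$, is there a function $\sum_iV_i(x_i-x_i^\star(t),t)$ which certifies exponential convergence to $x^\star$ from every initial state?

## 4. Motivation: Decentralized Control Design

Consider a plant with scalar inputs,
$$\dot x=F(x,t)+\sum_{l=1}^mb_l(x,t)u_l , \tag{4}$$
where $F$ and the $b_l$ are continuous. The plant need not be monotone.

The *nodes of actuator* $l$ form a non-empty set $\mathcal N_l$ such that $b_l$ has no non-zero entry outside $\mathcal N_l$ and depends on no state outside $\mathcal N_l$. For a valve between two tanks, $\mathcal N_l$ consists of those tanks. A feedback is *decentralized* if each $u_l$ depends only on $t$ and on the $x_i$ with $i\in\mathcal N_l$.

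If $V$ is sum-separable, the coefficient of $u_l$ in $\dot V$ depends only on these variables. Each actuator then knows in which direction to push without consulting any other.

We will compare decentralized feedback with a given *centralized* feedback $u_l=\kappa_l(x,t)$, whose closed loop is (1) with $f=F+\sum_lb_l\kappa_l$.

**Assumption 3.** Each $\kappa_l$ is continuous. On every tube, $b_l$ is bounded and $\kappa_l$ is Lipschitz in $x$, uniformly in $t$.

If the closed loop is monotone, then
$$E(c,t)=[\phi(t,0,-c\mathbf 1),\ \phi(t,0,c\mathbf 1)]$$
is the smallest box containing all errors at time $t$ that arise from $|z(0)|\le c$. It records the exact worst-case transient of each node under centralized control. We write $E_\varepsilon(c,t)$ for this box enlarged by $\varepsilon ce^{-\mu t}$ in every direction, where $\mu$ is the rate to be certified.

## 5. Main Results

A curve $Z(t)$ is a *supersolution with margin* $\omega$ if $\dot Z\ge g(Z,t)+\omega\mathbf 1$. One can pass from a lower supersolution to a higher one without losing margin, provided the passage is fast enough. Let $\vartheta(\tau)=3\tau^2-2\tau^3$ on $[0,1]$, extended by constants. It satisfies $\vartheta'\ge6\vartheta(1-\vartheta)$.

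**Lemma 2.** Let $Z$ and $Z^+$ be supersolutions with margin $\omega$ on $[t_0,t_0+1/N]$, both of norm at most $R$. Suppose that $0<b\mathbf 1\le Z^+-Z\le B\mathbf 1$ and $N\ge L(R)B/(3b)$. Then
$$Y=Z+\theta\,(Z^+-Z),\qquad\theta=\vartheta(N(t-t_0)),$$
is a supersolution with margin $\omega$.

*Proof.* The vector $(1-\theta)g(Z,t)+\theta g(Z^+,t)-g(Y,t)$ has norm at most $2\theta(1-\theta)L(R)B$. Every entry of $\dot\theta(Z^+-Z)$ is at least $6N\theta(1-\theta)b$, which is no smaller. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\mu<\lambda$ and $0<\delta<1$. There are a $C^1$ map $\sigma:\mathbb R\times\mathbb R^+\to\mathbb R^n$ and a bounding function $\Lambda$ with the following properties.

(a) Each $\sigma_i(\cdot,t)$ is a diffeomorphism of $\mathbb R$, with $\partial_s\sigma_i(s,t)\ge1/\Lambda(|s|)$ and $\sigma(s,0)=s\mathbf 1$.

(b) For all $c\in\mathbb R$ and $t\ge0$,
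$$|\sigma(ce^{-\mu t},t)-\phi(t,0,c\mathbf 1)|\le\delta|c|e^{-\mu t}.$$

(c) The coordinates $r_i$ defined by $z_i=\sigma_i(r_i,t)$ satisfy
$$\frac{|z_i|}{C+1}\le|r_i|\le\Lambda(|z_i|)\,|z_i|. \tag{5}$$
In these coordinates (2) reads
$$\dot r_i=-(\mu+d_i)r_i+\sum_{j\ne i}\ell_{ij}(r_j-r_i), \tag{6}$$
where $d_i$ and $\ell_{ij}$ depend on $(r,t)$ and satisfy $d_i\ge1/\Lambda(|r|)$, $\ell_{ij}\ge0$ and $\sum_j\ell_{ij}\le\Lambda(|r|)$.

If $L$ is constant, then $\Lambda$ can be a constant depending only on $C,\lambda,\mu,\delta,L$.

*Proof.* We force the system slightly, restart it at regular times, and join the pieces by Lemma 2.

*Step 1: the pieces.* Put $\beta=\delta/(4C)$. Choose $T\ge2$ and then $\eta>0$ such that
$$Ce^{-(\lambda-\mu)T}\le\beta/8,\qquad C(T+1)e^{(\gamma+\mu)(T+1)}\eta\le\beta/8 .$$
For $c\in\mathbb R$ write $s=ce^{-\mu t}$, $t_k=kT$ and $a_k=ce^{-\mu t_k}$. On $[t_k,t_{k+1}+1]$ let $Z_k$ solve
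$$\dot Z_k=g(Z_k,t)+\eta a_k\mathbf 1,\qquad Z_k(t_k)=\beta_ka_k\mathbf 1,$$
where $\beta_0=1$ and $\beta_k=\beta$ for $k\ge1$. On this interval $|s|\le|a_k|\le e^{\mu(T+1)}|s|$. By (3) and Assumption 2,
$$|Z_k-\phi(t,t_k,\beta_ka_k\mathbf 1)|\le\tfrac\beta8|s|,\qquad |Z_k|\le\Big(C\beta_ke^{-(\lambda-\mu)(t-t_k)}+\tfrac\beta8\Big)|s|. \tag{7}$$
For $k\ge1$ it follows that $|Z_k|\le\delta|s|/2$, and that $|Z_{k-1}|\le\beta|s|/4$ on $[t_k,t_k+1]$.

*Step 2: joining them.* Choose a smooth even function $N(a)\ge2L(|a|)/\beta$ which is non-decreasing in $|a|$, and constant if $L$ is. Define $Y(c,t)=Z_k$ on $[t_k,t_{k+1}]$, except that for $k\ge1$ and $0\le t-t_k\le1/N(a_k)$ we put
$$Y=Z_{k-1}+\theta\,(Z_k-Z_{k-1}),\qquad\theta=\vartheta\big(N(a_k)(t-t_k)\big).$$
Then $Y$ is $C^1$ and $Y(0,t)=0$.

Let $c>0$. During a joining interval $|g(Z_k,t)|\le L(a_k)a_k$, so $Z_k\ge\frac12\beta a_k\mathbf 1$. Consequently
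$$\tfrac14\beta a_k\mathbf 1\le Z_k-Z_{k-1}\le a_k\mathbf 1,$$
and Lemma 2 applies with margin $\eta a_k$. For $c<0$ apply the same argument to $-g(-z,t)$. In both cases, for all $t$,
$$\operatorname{sgn}(c)\,\big(\partial_tY-g(Y,t)\big)\ge\eta|s|\mathbf 1. \tag{8}$$

Set $\sigma(s,t)=Y(se^{\mu t},t)$. For $t\le T$, property (b) follows from the first estimate in (7). For $t\ge T$ it follows from $|Y|\le\delta|s|/2$ and $|\phi(t,0,c\mathbf 1)|\le\beta|s|/8$. In particular $|\sigma(s,t)|\le(C+1)|s|$.

*Step 3: regularity.* The vector $v=\partial Z_k/\partial a_k$ solves
$$\dot v=Jv+\eta\mathbf 1,\qquad v(t_k)=\beta_k\mathbf 1,$$
where $J$ is Metzler and $|J|\le\bar L:=L((C+1)|a_k|)$. This equation runs for a time of at most $T+1$, so
$$\beta e^{-\bar L(T+1)}\le v_i\le(1+\eta(T+1))e^{\bar L(T+1)} .$$
Also $\partial a_k/\partial s\in[1,e^{\mu(T+1)}]$.

In a joining interval, $\partial_s\sigma$ contains the further term $(\partial_s\theta)(Z_k-Z_{k-1})$. It is non-negative, since both factors are non-negative for $s>0$ and non-positive for $s<0$. It is bounded in terms of $|s|$, and it vanishes if $N$ is constant. Hence
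$$1/K(|s|)\le\partial_s\sigma_i(s,t)\le K(|s|) \tag{9}$$
for a bounding function $K$, which is constant if $L$ is.

Now let $b>0$ and $s\ge b\max\{1/\beta,L(b)/\eta\}$. For each piece $Z_k$ used at time $t$, we have $b\mathbf 1\le Z_k(t_k)$ and $g(b\mathbf 1,\cdot)+\eta a_k\mathbf 1\ge0$. The comparison principle gives $Z_k\ge b\mathbf 1$, so $\sigma(s,t)\ge b\mathbf 1$. Likewise $\sigma(-s,t)\le-b\mathbf 1$. This proves (a) and (5) for sufficiently large $\Lambda$.

*Step 4: the dynamics.* Since $\partial_t\sigma=\partial_tY+\mu s\,\partial_s\sigma$, differentiating $z_i=\sigma_i(r_i,t)$ gives
$$\partial_s\sigma_i\cdot(\dot r_i+\mu r_i)=\big[g_i(z,t)-g_i(\sigma(r_i,t),t)\big]-\big[\partial_tY_i-g_i(Y,t)\big],$$
where $Y$ is evaluated at $c=r_ie^{\mu t}$.

The vectors $z$ and $\sigma(r_i,t)$ have the same $i$th entry. The first bracket therefore equals
$$\sum_{j\ne i}\bar J_{ij}\big(\sigma_j(r_j,t)-\sigma_j(r_i,t)\big),$$
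where the $\bar J_{ij}\ge0$ are averaged entries of the Jacobian. By (9) and the mean value theorem, this gives the sum in (6), with $\sum_j\ell_{ij}\le K(|r|)^2L((C+1)|r|)$.

The second bracket vanishes if $r_i=0$. By (8) it gives the term $-d_ir_i$ with $d_i\ge\eta/K(|r|)$. Enlarging $\Lambda$ completes the proof. ∎

**Remark 1.** By (6), the max-separable function $\max_i|r_i|$ decays with rate $\mu$. Moreover $\ell_{ij}=0$ whenever $f_i$ does not depend on $x_j$. Thus (6) is a positive factorization of the type used in the virtual-system method of Manchester and Slotine (2017), with a single certificate for all initial states.

The next lemma turns the maximum into a sum. Given a bounding function $H\ge3\Lambda^2$, choose a continuous non-decreasing function $P$, constant near zero, with
$$P(s)\ge H(2s)\log\big(nH(2s)\big).$$
If $H$ is constant, take equality. Put $p=1+P(0)>2$ and
$$\psi(s)=s^{p-1}\exp\int_0^s\frac{P(\tau)-P(0)}{\tau}\,d\tau\qquad(s\ge0).$$
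Extend $\psi$ as an odd function, and define
$$\Psi(s)=\int_0^s\psi(\tau)\,d\tau,\qquad W=\sum_i\Psi(r_i).$$
For $s\ge0$ we have $s\psi'=P\psi$, $\psi(s)\ge s^{p-1}$ and $s\psi(s)\ge p\Psi(s)$. Integrating $\psi'/\psi=P/s$ gives
$$\psi\Big(\big(1-\tfrac1{H(R)}\big)R\Big)\le\frac{\psi(R)}{nH(R)}. \tag{10}$$

**Lemma 3.** Along (6), with $R=|r|$,
$$\dot W\le-\mu\sum_ir_i\psi(r_i)-\frac{R\,\psi(R)}{2\Lambda(R)}. \tag{11}$$

*Proof.* Evaluate $\Lambda$ and $H$ at $R$. By (6),
$$\dot W+\mu\sum_ir_i\psi(r_i)\le\sum_i\psi(|r_i|)\Big[-\frac{|r_i|}\Lambda+\Lambda(R-|r_i|)\Big].$$
An index with $|r_i|=R$ contributes $-R\psi(R)/\Lambda$. Any index with $|r_i|\ge(1-1/H)R$ contributes at most zero, because $H\ge3\Lambda^2$. By (10), the remaining indices together contribute at most $\Lambda R\psi(R)/H\le R\psi(R)/(2\Lambda)$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $0<\mu<\lambda$. There are $C^1$ functions $V_i$, a constant $c_1>0$ and a bounding function $K_1$ such that $V=\sum_iV_i(z_i,t)$ satisfies
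$$c_1z_i^2\le V_i(z_i,t)\le K_1(|z_i|)\,z_i^2,\qquad\dot V\le-2\mu V$$
on all of $\mathbb R^n\times\mathbb R^+$. In addition:

(i) If $L$ is constant, one can take $V_i\le c_2(z_i^2+|z_i|^p)$ with $2<p\le c_3(1+\log n)$, where $c_3$ depends only on $C,\lambda,\mu,L$.

(ii) If $f$ is time-invariant and $x^\star$ is an equilibrium, one can take $V$ independent of $t$.

*Proof.* Apply Theorem 1 with $\delta=\frac12$. By Assumption 2, Lemma 1 applies to $A(t)=\partial_zg(0,t)$. For $Q=z'M(t)z$ we obtain
$$\dot Q+2\mu Q=z'Sz+2z'M\big(g(z,t)-Az\big).$$
By Assumption 1 and (5), this is non-positive when $R=|r|$ is below some $R_0>0$. For all $R$ it is at most $B(R)R^2$, where $B$ is a bounding function that is constant if $L$ is.

Construct $W$ with $H=3\Lambda^2B/B(0)$. By (10),
$$\psi(R)\ge H(R)\psi(R/2)\ge H(R)(R/2)^{p-1}.$$
For $R\ge R_0$ it follows that
$$\frac{R\,\psi(R)}{2\Lambda(R)}\ge\frac{R_0^{p-2}}{2^pB(0)}\,B(R)R^2 .$$
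Take $V=Q+2^pB(0)R_0^{2-p}\,W$. Lemma 3 and the inequality $\sum_ir_i\psi(r_i)\ge2W$ give $\dot V\le-2\mu V$. The bounds on $V_i$ follow from (5).

In case (i), $H=3\Lambda^2$ is constant, so $\Psi(s)=|s|^p/p$ with $p=1+H\log(nH)$.

In case (ii), $M$ can be constant, since a Hurwitz Metzler matrix is diagonally stable. The map $\sigma$ is $T$-periodic for $t\ge2T$. Averaging $V$ over one such period removes the term $\partial_tV$ and preserves all the inequalities. ∎

We now return to control design.

**Theorem 3.** Suppose that the plant (4), the centralized feedback $\kappa$ and the closed-loop solution $x^\star$ satisfy Assumptions 1–3. For every $0<\mu<\lambda$ and $\varepsilon>0$ there is a continuous decentralized feedback with the following property. For every $c>0$, every solution with $|x(0)-x^\star(0)|\le c$ exists for all $t\ge0$ and satisfies
$$x(t)\in x^\star(t)+E_\varepsilon(c,t),\qquad u_l(t)\in\kappa_l\big(x^\star(t)+E_\varepsilon(c,t),\,t\big),\quad l=1,\dots,m .$$
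In particular $|z(t)|\le(C+\varepsilon)e^{-\mu t}|z(0)|$, and any limit on the value of an individual input which $\kappa$ obeys everywhere is still obeyed.

*Proof.* Apply Theorem 1 with a value of $\delta$ to be fixed at the end.

*Step 1: the feedback.* For $s\ge0$ let
$$\mathcal B(s,t)=x^\star(t)+[\sigma(-s,t),\sigma(s,t)],$$
which is the set where $|r|\le s$. Let $\underline u_l(s,t)$ and $\bar u_l(s,t)$ be the minimum and maximum of $\kappa_l(\cdot,t)$ on this box. They are continuous in $(s,t)$. By Assumption 3 and Theorem 1 there is a bounding function $G$ with
$$\bar u_l(s,t)-\underline u_l(s,t)\le G(s)s,\qquad\sum_i\frac{|b_{li}(x,t)|}{\partial_s\sigma_i(r_i,t)}\le G(|r|).$$
Construct $W$ with
$$H(R)=\max\{3\Lambda(R)^2,\ 2/\delta,\ 4m\Lambda(R)G(2R)^2\}.$$

From the states of its own nodes, actuator $l$ can compute
$$s_l=\max_{i\in\mathcal N_l}|r_i|,\qquad h_l=\sum_{i\in\mathcal N_l}\frac{\psi(r_i)\,b_{li}(x,t)}{\partial_s\sigma_i(r_i,t)} .$$
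Here $h_l$ is the coefficient of $u_l$ in $\dot W$. Define
$$u_l=\frac{\bar u_l+\underline u_l}2-\frac{\bar u_l-\underline u_l}2\operatorname{sat}\Big(\frac{P(s_l)h_l}{\psi(s_l)}\Big), \tag{12}$$
where $\operatorname{sat}$ clips to $[-1,1]$, and $\underline u_l,\bar u_l$ are evaluated at $((1+\delta)s_l,t)$. At $s_l=0$ put $u_l=\kappa_l(x^\star(t),t)$. This feedback is continuous, since $\bar u_l-\underline u_l\to0$ as $s_l\to0$.

*Step 2: comparison with $\kappa$.* Replacing $\kappa$ by (12) adds $\sum_lh_l(u_l-\kappa_l)$ to $\dot W$. Let $R=|r|>0$. Both $u_l$ and $\kappa_l(x,t)$ are values of $\kappa_l$ on $\mathcal B(2R,t)$, so
$$|u_l-\kappa_l|\le2RG(2R).$$
There are three cases.

* If $(1+\delta)s_l<R$, then $s_l\le(1-1/H(R))R$. By (10), $|h_l|\le G(R)\psi(R)/H(R)$.
* If $(1+\delta)s_l\ge R$ and the saturation is inactive, then $|h_l|\le\psi(R)/P(R/2)\le\psi(R)/H(R)$.
* If $(1+\delta)s_l\ge R$ and the saturation is active, then $u_l$ minimizes $h_lu$ over an interval containing $\kappa_l(x,t)$. Thus $h_l(u_l-\kappa_l)\le0$.

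Summing over $l$ gives
$$\sum_lh_l(u_l-\kappa_l)\le\frac{2mG(2R)^2R\,\psi(R)}{H(R)}\le\frac{R\,\psi(R)}{2\Lambda(R)} .$$
By (11), the decentralized closed loop satisfies $\dot W\le-\mu\sum_ir_i\psi(r_i)$.

*Step 3: the transient.* Define $\bar r\ge0$ by $\Psi(\bar r)=W/n$. As a function of $\Psi(s)$, the quantity $s\psi(s)$ has derivative $1+P(s)$ and is therefore convex. Jensen's inequality gives
$$\sum_ir_i\psi(r_i)\ge n\bar r\psi(\bar r).$$
Hence $\dot{\bar r}\le-\mu\bar r$ whenever $\bar r>0$.

We have $\bar r\le R$. Since $s\psi\ge p\Psi$, we also have $\Psi(R)\le n\Psi(\bar r)\le\Psi(n^{1/p}\bar r)$. Moreover $n^{1/p}\le1+\delta$, because $p\ge(2/\delta)\log n$. As $r(0)=z(0)$, it follows that
$$R(t)\le(1+\delta)ce^{-\mu t}.$$
Solutions therefore exist for all time. With $\hat c=(1+\delta)^2c$, the state lies in $\mathcal B(\hat ce^{-\mu t},t)$, and each $u_l$ is a value of $\kappa_l$ on that box.

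Finally, Theorem 1(b) and Assumption 2 give
$$|\sigma(\pm\hat ce^{-\mu t},t)-\phi(t,0,\pm c\mathbf 1)|\le4\delta ce^{-\mu t}+Cc\min\{3\delta e^{\gamma t},\,5e^{-\lambda t}\}.$$
Since $\mu<\lambda$, for small enough $\delta$ the right side is at most $\varepsilon ce^{-\mu t}$ for all $c$ and $t$. ∎

**Remark 2.** Monotonicity of the closed loop cannot be omitted. The plant $\dot x_1=x_1+x_2$, $\dot x_2=u$ can be made contracting by centralized feedback, but no feedback that sees only $x_2$ stabilizes it.

**Remark 3.** The functions in (12) are prepared from the full model and the target trajectory. It is the measurements that need not be shared. The coordinates come from a one-parameter family of forward simulations, whatever the value of $n$.

## 6. Additional Results

### 6.1 Input-to-State Stability

Without an exponential rate, the same ideas give a separable version of the converse theorem of Sontag and Wang (1995). The system $\dot z=g(z,t)+w$ is *input-to-state stable* (ISS) if there are $\zeta\in\mathcal{KL}$ and $\xi\in\mathcal K_\infty$ such that
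$$|z(t)|\le\zeta(|z(t_0)|,t-t_0)+\xi(\sup|w|)$$
for all $t\ge t_0\ge 0$, all initial states and all bounded continuous $w$.

**Theorem 4.** Under Assumption 1, the system $\dot z=g(z,t)+w$ is ISS if and only if there are a $C^1$ function $V=\sum_iV_i(z_i,t)$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ such that
$$\alpha_1(|z|)\le V\le\alpha_2(|z|),\qquad|w|\le\alpha_3(|z|)\ \Longrightarrow\ \dot V\le-\alpha_4(|z|).$$

*Proof.* Sufficiency is the standard ISS Lyapunov theorem (Khalil, 2002, Theorem 4.19). For necessity we build one function for each dyadic range of $|z|$ and add them.

*Step 1: supersolutions.* Choose $\omega\in\mathcal K_\infty$, of class $C^1$ on $(0,\infty)$, with $\xi(\omega(c))\le c/8$. Extend it as an odd function. Put $\bar\alpha(c)=\zeta(c,0)+c/8$. Choose $\underline\alpha\in\mathcal K_\infty$ such that $b=\underline\alpha(c)$ satisfies $b\le c$ and $bL(b)\le\omega(c)$.

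Fix $k\in\mathbb Z$, and set
$$c_-=\bar\alpha^{-1}(2^{k-1}),\qquad c_+=1+\underline\alpha^{-1}(2^{k+1}).$$
Choose $T\ge2$ with $\zeta(c_+,T)\le c_-/8$. For $c_-\le|c|\le c_+$, let $Z_j$ solve
$$\dot Z_j=g(Z_j,t)+\omega(c)\mathbf 1,\qquad Z_j(jT)=c\mathbf 1 .$$
After a time $T$ its norm is at most $|c|/4$. Lemma 2, with a large constant $N$, therefore joins these pieces as in Theorem 1. By that lemma, the variational equation, the comparison principle and the ISS estimate, the resulting $C^1$ family $Y(c,t)$ satisfies
$$\operatorname{sgn}(c)(\partial_tY-g(Y,t))\ge\omega(c_-)\mathbf 1,\qquad \tfrac1K\le\partial_cY_i\le K,$$
$$\underline\alpha(|c|)\le\operatorname{sgn}(c)\,Y_i\le\bar\alpha(|c|),$$
with a constant $K$ depending on $k$.

*Step 2: one range.* Put $y_i=|c|-c_-$ if $z_i=Y_i(c,t)$. Extend this by $y_i=0$ between the values $Y_i(\pm c_-,t)$, and by $y_i=c_+-c_-$ beyond the values $Y_i(\pm c_+,t)$. Let $\bar y=\max_iy_i$ and $\omega_k=\omega(c_-)/2$.

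Suppose that $|z|\le2^{k+1}$ and $|w|\le\omega_k$. Then $\bar y\le c_+-1-c_-$. If $y_i>0$ and $z_i=Y_i(c,t)$, then
$$\operatorname{sgn}(c)\,(z_j-Y_j(c,t))\le K(\bar y-y_i)\quad\text{for all }j.$$
Differentiating as in Step 4 of Theorem 1 gives
$$\dot y_i\le-\nu+\Lambda_0(\bar y-y_i),\qquad\nu=\omega_k/K,\quad\Lambda_0=K^2L(\bar\alpha(c_+)).$$
The right side is positive only if $y_i\le(1-\nu/(\Lambda_0c_+))\bar y$. For large $p$, therefore,
$$\sum_{i:\,y_i>0}y_i^{p-1}\dot y_i\le-\tfrac\nu2\,\bar y^{p-1}.$$

Let $\chi$ be $C^1$ and non-decreasing, equal to $y^p$ on $[0,c_+-1-c_-]$, and constant near $c_+-c_-$. Let $W_k$ be a large multiple of $\sum_i\chi(y_i)$. It is sum-separable, $C^1$, and bounded together with its first derivatives. Since $\bar y$ is bounded away from zero on $|z|\ge2^k$, we can arrange that:

* $W_k=0$ for $|z|\le\underline\alpha(c_-)$, and $W_k\ge1$ for $|z|\ge2^k$;
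* if $|w|\le\omega_k$, then $\dot W_k\le0$ for $|z|\le2^{k+1}$, and $\dot W_k\le-1$ for $2^k\le|z|\le2^{k+1}$.

*Step 3: summation.* Let $C_{jk}$ be the supremum of $|\dot W_j|$ over $|z|\le2^{k+1}$, $|w|\le\omega_k$ and $t\ge0$. It is finite and non-decreasing in $k$. Set $\tau_0=1$. Choose $\tau_{-1},\tau_{-2},\dots$ positive and successively small, and then $\tau_1,\tau_2,\dots$ successively large. We can ensure that $\sum_{k\le0}\tau_kW_k$ converges in $C^1$, that $\tau_k\to\infty$ as $k\to\infty$, and that
$$\sum_{j<k}\tau_jC_{jk}\le\tau_k/2\quad\text{for every }k.$$

Put $V=\sum_k\tau_kW_k$. On a bounded set of $z$ only finitely many terms with $k>0$ are non-zero. So $V$ is $C^1$, vanishes at $z=0$, and has a locally bounded gradient, uniformly in $t$. For $2^k\le|z|\le2^{k+1}$ and $|w|\le\omega_k$ we have $V\ge\tau_k$ and $\dot V\le-\tau_k/2$. Since $\omega_k$ increases to infinity, the required functions $\alpha_1,\dots,\alpha_4$ exist. ∎

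### 6.2 All Trajectories at Once

Under global derivative bounds, contraction is equivalent to the existence of an incremental Lyapunov function that is separable in one of its two arguments.

**Corollary 1.** Let (1) be monotone, with its first two $x$-derivatives globally bounded, and let $\lambda>0$. The following are equivalent.

(i) The system is contracting with every rate in $(0,\lambda)$.

(ii) For every $\mu\in(0,\lambda)$ there are $c_1,c_2>0$, $p>2$ and a $C^1$ function $D=\sum_iD_i(x_i,y,t)$ such that $\dot D\le-2\mu D$ along every pair of solutions $x,y$, and
$$c_1|x_i-y_i|^2\le D_i\le c_2\big(|x_i-y_i|^2+|x_i-y_i|^p\big).$$

*Proof.* Assume (i). Since the Jacobian is bounded, each $(y,t)$ lies on a unique solution defined on $\mathbb R^+$. Apply Theorem 2 with this solution as $x^\star$. All constants can be chosen independently of it. The map $\sigma$ and the matrix $M$ of Lemma 1 are built from differential equations and integrals over finite intervals, so they depend on the solution in a $C^1$ manner. This gives (ii).

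Conversely, integrate $\dot D\le-2\mu D$ and let $x(t_0)\to y(t_0)$. This gives $|\Phi(t,t_0)|^2\le(nc_2/c_1)e^{-2\mu(t-t_0)}$. ∎

### 6.3 Quadratic Growth Is Not Always Possible

The order $\log n$ in Theorem 2(i) is sharp. For $n\ge2$ consider
$$\dot x_i=-x_i+\frac12\log\Big(\frac1n\sum_{j=1}^ne^{x_j}\Big). \tag{13}$$
Its Jacobian is Metzler with all row sums equal to $-\frac12$. It is therefore contracting, with $C=1$, $\lambda=\frac12$ and $L=\frac32$ for every $n$. The origin is an equilibrium.

**Theorem 5.** Suppose that $\sum_iV_i(x_i,t)$ is non-increasing along (13), where $V_i\ge0$ and $V_i(0,t)=0$. Suppose also that $0<c_1\le V_i(s,t)\le c_2s^p$ for all $s\ge1$ and $t\ge0$. Then $p\ge\log_4(n-1)$.

*Proof.* Start with $x_j=s>0$ and all other states zero. Since $\dot x_j\ge-\frac12x_j-\frac12\log n$, after a time $\tau$ we have $x_j\ge se^{-\tau/2}-\log n$. Also $x_j-x_i=se^{-\tau}$ for $i\ne j$. After the time $T=\log4$, all the other states thus have a common value
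$$b(s)\ge s/4-\log n,$$
which does not depend on $j$. Hence $\sum_{i\ne j}V_i(b(s),t+T)\le V_j(s,t)$.

Summing over $j$, with $U(s,t)=\sum_iV_i(s,t)$, gives
$$(n-1)\,U(b(s),t+T)\le U(s,t).$$
Since $b(s)+2\log n\ge(s+2\log n)/4$, the first $k$ iterates of $b$ from $s=4^k(1+2\log n)$ are all at least one. Therefore
$$(n-1)^kc_1\le c_2\,4^{kp}(1+2\log n)^p$$
for every $k$. Letting $k\to\infty$ gives $4^p\ge n-1$. ∎

**Remark 4.** For $n\ge18$, system (13) has no sum-separable Lyapunov function with global quadratic bounds, even a time-varying one. The bounds in the linear theorem of Khong and Rantzer therefore do not carry over unchanged.

## 7. Conclusions

Under derivative bounds on tubes, contraction and monotonicity suffice for a global sum-separable Lyapunov function about any trajectory, although they do not suffice for a separable metric. The same construction replaces a centralized feedback having a monotone contracting closed loop by a decentralized one, with arbitrarily small loss in worst-case transient performance.

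We have not characterized the systems that have a separable metric, and Theorem 3 takes the centralized feedback as given. Its decentralized feedback depends on time and on the target, may have high gain, and need not respect constraints that couple different actuators. Whether the centralized feedback and the coordinates can be found together by a convex program is left open.
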